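# Attractor-Induced Weight Drift in Diffusion Leaky Zero Attracting LMS and Its Thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The leaky zero attracting diffusion least-mean-square (DLMS) algorithms pull the weights toward the origin twice, by a leak and by a zero attractor. This paper asks when the attractor makes the leak unnecessary, in the worst case over bounded inputs, bounded noise and initial weights, for step-sizes in the stable range of LMS. The $l_1$ attractor always does. The reweighted attractor, with parameter $\varepsilon$, can instead cause drift by itself. For a sparse system $\mathbf w_o$, noise-free data and a sufficiently small attracting factor, the leak-free weights stay bounded if $\varepsilon\|\mathbf w_o\|_1<1$ and can grow as the square root of time if $\varepsilon\|\mathbf w_o\|_1>1$. With tapped-delay-line inputs, boundedness extends to $\varepsilon\|\mathbf w_o\|_1<2$. The constant 2 is exact for single-tap systems of length at least four, and asymptotically exact for most supports of a fixed size as the length grows. We also bound the drift rate under noise and the worst steady-state deviation under a vanishing leak. For unstructured regressors, these bounds match to first order in the attracting factor when the noise power is proportional to it.

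## I. INTRODUCTION

Diffusion strategies let a network estimate a common parameter vector through local adaptation and averaging [1]. When the vector is sparse, the adaptation is often supplemented by an $l_1$ or a log-sum zero attractor [2], [3]. When the input is poorly exciting, a leak is added to keep the weights bounded [4], [5]. Shi and Zhao [6] combined the two devices in the leaky zero attracting (LZA) and leaky reweighted zero attracting (LRZA) DLMS algorithms.

The need for a leak is well understood for plain LMS. Sethares *et al.* [7] showed that bounded noise and a decaying input can drive the weights to infinity. Nascimento and Sayed [8] analyzed leakage as a remedy, and Tsakalis [9] studied worst-case bursting under insufficient excitation. This drift requires a disturbance, since the weight error of noise-free LMS never increases in norm [10].

The zero attractor, by contrast, is usually regarded as harmless to stability. It is a bounded term, so it does not change the step-size condition for mean stability [2], [3], [6], [11]. That argument needs a positive-definite input covariance. It does not cover the inputs against which the leak is meant to protect. To our knowledge, the drift of the reweighted algorithms has not been determined, even for one node.

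This motivates a question about the combination in [6]: *once the attractor is present, is the leak still needed?* We give the following answers for bounded data.

- The LZA-DLMS algorithm needs no leak to stay bounded. The LRZA-DLMS algorithm may need one even without noise.
- For unstructured regressors, we find the drift threshold and the drift rate to first order in the attracting factor. Neither depends on the network.
- For the tapped delay line of [6], the noise-free safe range doubles in the same limit. A slowly chirped tone gives a converse, which is sharp for single-tap systems and nearly sharp for most very sparse systems.
- Beyond the threshold set by the tone, and for small attracting factors, there are noise-free data on which plain DLMS converges to the true system while the leak-free reweighted algorithm diverges from an open set of initial weights.

Section II recalls the algorithms. Section III derives the bounds and thresholds, Section IV gives examples, and Section V concludes.

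*Notation*: Vectors and matrices are in boldface. Further symbols are listed in Table I.

TABLE I. MATHEMATICAL NOTATIONS

| Symbol | Description |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Euclidean norm, $l_1$-norm |
| $w(m)$ | $m$th entry of $\mathbf w$ |
| $\mathbf 1$, $\mathbf 1_j$ | All-one vector, $j$th unit vector |
| $[t]_+$ | $\max\{t,0\}$ |
| $C$ | Constant that may change between lines |

## II. THE ALGORITHMS

Each of $N$ nodes observes

$$d_k(i)=\mathbf u_{k,i}\mathbf w_o+v_k(i),\tag{1}$$

where $\mathbf u_{k,i}$ is a row vector of length $M$. With $e_{k,i}=d_k(i)-\mathbf u_{k,i}\mathbf w_{k,i-1}$, the adapt-then-combine (ATC) recursion of [6] is

$$\begin{cases}\boldsymbol\varphi_{k,i}=(1-\mu\gamma)\mathbf w_{k,i-1}+\mu\mathbf u_{k,i}^Te_{k,i}-\rho\,g[\mathbf w_{k,i-1}]\\ \mathbf w_{k,i}=\sum_l a_{l,k}\boldsymbol\varphi_{l,i}.\end{cases}\tag{2}$$

Here $\mu>0$ is the step-size, $\gamma\ge0$ is the leaky factor and $\rho>0$ is the attracting factor. The attractor acts entrywise through

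$$g(t)=\frac{\operatorname{sign}(t)}{1+\varepsilon|t|},\qquad g(0)=0.$$

The choice $\varepsilon=0$ gives LZA-DLMS, and $\varepsilon>0$ gives LRZA-DLMS. We take $\varepsilon>0$ unless stated otherwise.

Two input models are considered. In **Model I**, the regressors are unstructured. In **Model II**, they come from a tapped delay line, $\mathbf u_{k,i}=[u_k(i),\dots,u_k(i-M+1)]$.

## III. DRIFT ANALYSIS

The analysis is deterministic. The following assumptions hold throughout.

**Assumption 1.** The matrix $\boldsymbol\Gamma=[a_{l,k}]$ is nonnegative and irreducible, its diagonal is positive, and its columns sum to one.

**Assumption 2.** The data are *admissible*: $\mu\|\mathbf u_{k,i}\|^2\le\beta$ and $|v_k(i)|\le V$, where $0<\beta<2$ and $V\ge0$.

**Assumption 3.** The system $\mathbf w_o$ is nonzero and has at least one zero entry.

Let $\mathbf p$ be the positive vector with $\boldsymbol\Gamma\mathbf p=\mathbf p$ and $\sum_kp_k=1$. Define

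$$\mathbf x_{k,i}=\mathbf w_{k,i}-\mathbf w_o,\qquad E_i=\sum_kp_k\|\mathbf x_{k,i}\|^2,\qquad S(\gamma)=\sup\,\limsup_{i\to\infty}E_i.$$

The supremum is over all initial weights and all admissible data of the given model. Let $D^-$ and $D^+$ be the smallest and the largest of the three numbers

$$\sup\,\limsup_{i\to\infty}\frac{E_i}{i}\ \ (\text{at }\gamma=0),\qquad\liminf_{\gamma\downarrow0}2\mu\gamma S(\gamma),\qquad\limsup_{\gamma\downarrow0}2\mu\gamma S(\gamma).$$

The algorithm is **drift-free** if $S$ is bounded on some interval $[0,\gamma_0]$ with $\gamma_0>0$. It **drifts** if $D^->0$. In the latter case the leak-free weights can grow like $\sqrt i$, and a small leak only limits the deviation to order $1/\gamma$.

### A. ENERGY RELATION

For any vector $\mathbf c$, the combination stage satisfies

$$\sum_kp_k\|\mathbf w_{k,i}-\mathbf c\|^2=\sum_kp_k\|\boldsymbol\varphi_{k,i}-\mathbf c\|^2-X_i,\qquad X_i=\sum_{k,l}p_ka_{l,k}\|\boldsymbol\varphi_{l,i}-\mathbf w_{k,i}\|^2.\tag{3}$$

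For the adaptation stage we use a perturbed form of the energy bound of [10]. Put

$$H(V,F)=F^2+\frac{(\sqrt\mu\,V+\sqrt\beta\,F)^2}{2-\beta},\qquad H_0=H(V,\rho\sqrt M),\qquad\chi=\frac{\mu(2-\beta)}2.$$

**Lemma 1.** Let $e=v-\mathbf u\mathbf z$ and $\mathbf z'=\mathbf z+\mu e\mathbf u^T-\mathbf f$, where $\mu\|\mathbf u\|^2\le\beta$, $|v|\le V$ and $\|\mathbf f\|\le F$. Then

$$\|\mathbf z'\|^2\le\|\mathbf z\|^2-2\mathbf z^T\mathbf f+\min\{H(V,F),\ 2H(V,F)-\chi e^2\}.\tag{4}$$

*Proof.* Let $t=\sqrt\mu|e|$ and $q=\sqrt\mu V+\sqrt\beta F$. Then

$$\|\mathbf z'\|^2-\|\mathbf z\|^2+2\mathbf z^T\mathbf f=2\mu e(v-e)+\|\mu e\mathbf u^T-\mathbf f\|^2\le F^2+2qt-(2-\beta)t^2.$$

Complete the square, using either all or half of the last term. ∎

Let $\psi(t)=t/(1+\varepsilon t)$ for $t\ge0$. This function is increasing, subadditive and 1-Lipschitz. Hence

$$\Psi(\mathbf w):=\mathbf w^Tg[\mathbf w]=\sum_m\psi(|w(m)|)\ge\psi(\|\mathbf w\|_1).$$

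Apply (4) with $\mathbf z=\mathbf x_{k,i-1}$ and $\mathbf f=\rho g[\mathbf w_{k,i-1}]+\mu\gamma\mathbf w_{k,i-1}$. Bound the terms of order $\gamma\|\mathbf z\|$ by means of $2\gamma\|\mathbf z\|\le\gamma^{3/2}\|\mathbf z\|^2+\gamma^{1/2}$. For small $\gamma$ this gives

$$\|\boldsymbol\varphi_{k,i}-\mathbf w_o\|^2\le(1-\alpha)\|\mathbf x_{k,i-1}\|^2+H_0+2\rho\big(\|\mathbf w_o\|_1-\Psi(\mathbf w_{k,i-1})\big)+C\sqrt\gamma,\tag{5}$$

where $\alpha=2\mu\gamma-C\gamma^{3/2}\in[0,1)$. In particular, $E_i\le E_{i-1}+C$.

We shall also use an elementary fact. Suppose that $R\ge0$, $0\le\alpha<1$, and a nonnegative sequence eventually satisfies

$$y_{n+1}\le\max\{R,\ (1-\alpha)y_n+B\}.\tag{6}$$

Then $\limsup y_n/n\le[B]_+$. Moreover, $\limsup y_n\le R$ if $B<0$, and $\limsup y_n\le\max\{R,B/\alpha\}$ if $\alpha>0$.

**Remark 1.** The combine-then-adapt estimates are the vectors $\boldsymbol\varphi_{k,i}$ of an ATC recursion. By (3) and (5), their deviation lies between $E_i$ and $E_{i-1}+C$. Theorems 1–4 therefore hold for that version too.

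### B. UPPER BOUND FOR UNSTRUCTURED REGRESSORS

**Theorem 1.** Let $B_1=H_0+2\rho(\|\mathbf w_o\|_1-1/\varepsilon)$. In both models, $D^+\le[B_1]_+$, and the algorithm is drift-free if $B_1<0$. For $\varepsilon=0$ it is always drift-free.

*Proof.* Fix $B>B_1$, or any $B<0$ if $\varepsilon=0$. When $\|\mathbf x_{k,i-1}\|$ exceeds a constant and $\gamma$ is small, the right side of (5) is at most $(1-\alpha)\|\mathbf x_{k,i-1}\|^2+B$. Otherwise it is at most a constant $R$. By convexity, $y_i=\max_k\|\mathbf x_{k,i}\|^2$ satisfies (6). The claims follow because $E_i\le y_i$ and $\alpha/(2\mu\gamma)\to1$. ∎

**Remark 2.** Inequality (5) shows the mechanism. If the estimate of an active tap is held near zero, the attractor moves it away from its true value. This adds up to about $2\rho|w_o(m)|$ to the error energy per step. A very large tap removes only $2\rho/\varepsilon$ per step. The LMS update can transfer the surplus into the large tap.

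### C. UPPER BOUND FOR THE TAPPED DELAY LINE

In Model II every input sample passes through every tap. One large tap therefore forces the whole input to be small, unless the error is large. The mechanism of Remark 2 then needs two large taps.

**Theorem 2.** Let

$$B_0=\frac{\mu V^2}2-\frac{2\rho}\varepsilon,\qquad B_2=\max\Big\{B_0,\ H_0+2\rho\Big(\|\mathbf w_o\|_1-\frac2\varepsilon\Big)\Big\}.$$

In Model II, $D^+\le[B_2]_+$, and the algorithm is drift-free if $B_2<0$.

*Proof.* By Theorem 1 there is a constant $C_0$ such that, for all small $\gamma$, every trajectory eventually has $\gamma E_n\le C_0$. Fix an integer $T>2M$ and write $b=\sqrt{E_n}$. We claim that

$$E_{n+T}\le E_n+T(B_2-2\mu\gamma b^2)+C_1+o(1),\tag{7}$$

with $C_1$ independent of $T$. In this proof, $O$ and $o$ refer to $b\to\infty$ with $T$ fixed. They are uniform in the data and in $\gamma\le C_0/b^2$.

If $E_{n+T}\le E_n-T(|B_2|+2\mu C_0)$, then (7) holds, so assume the opposite. In the window $n\le i\le n+T$ the weights are $O(b)$, so the leak terms are $O(1/b)$. Summing the second bound of (4), with (3), gives

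$$\sum_{i=n+1}^{n+T}\Big(X_i+\chi\sum_kp_ke_{k,i}^2\Big)=O(1).$$

Thus $e_{k,i}=O(1)$ and $\boldsymbol\varphi_{k,i}-\mathbf w_{k,i-1}=O(1)$. Also $\boldsymbol\varphi_{l,i}-\mathbf w_{k,i}=O(1)$ whenever $a_{l,k}>0$. By Assumption 1, all weights in the window lie within $O(1)$ of $\mathbf w_{1,n}$. In particular, $\|\mathbf x_{k,i}\|=b+O(1)$.

*Case 1: two entries of $\mathbf w_{1,n}$ exceed $b^{1/4}$ in magnitude.* Then $\Psi\ge2/\varepsilon-o(1)$ throughout the window, and (5) gives (7).

*Case 2: only one entry, say entry $j$, does so.* Throughout the window, $|x(j)|=b+O(1)$ and $x(m)=O(b^{1/4})$ for $m\ne j$. Since $\mathbf u\mathbf x=v-e=O(1)$, entry $j$ of $\mathbf u_{k,i}$ is $O(b^{-3/4})$ for $n<i\le n+T$.

Entry $m$ of $\mathbf u_{k,i}$ equals entry $j$ of $\mathbf u_{k,i-m+j}$. Hence $\mathbf u_{k,i}=O(b^{-3/4})$ at the *interior* times $n+M\le i\le n+T-M$. At those times, tap $j$ contributes $v-e+o(1)$ to $\mathbf u\mathbf x$. Adaptation therefore changes $x(j)^2$ by

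$$2\mu e(v-e)-2\rho/\varepsilon-2\mu\gamma b^2+o(1)\le B_0-2\mu\gamma b^2+o(1).\tag{8}$$

For $m\ne j$, put $\Phi_m(t)=\max\{|t-w_o(m)|,\ |w_o(m)|+\rho\}^2$. This function is convex and is minimal on $[-\rho,\rho]$. The point $(1-\mu\gamma)t-\rho g(t)$ lies in the convex hull of $t$ and that interval. So the leak and the attractor do not increase $\Phi_m$. At interior times, the LMS term changes it by $O(b^{-1/2})$.

Now let

$$E_i'=\sum_kp_k\Big[x_{k,i}(j)^2+\sum_{m\ne j}\Phi_m(w_{k,i}(m))\Big].$$

By convexity, each interior step increases $E_i'$ by at most the right side of (8). Furthermore, $0\le E_i'-E_i\le\sum_m(|w_o(m)|+\rho)^2$. Each of the other $2M-1$ steps increases $E_i$ by at most $C$. This proves (7).

Finally, fix $B>B_2$ and choose $T$ with $C_1+1<T(B-B_2)$. By (7) and $E_{n+T}\le E_n+CT$, there is a constant $R$ such that eventually

$$E_{n+T}\le\max\{R,\ (1-2\mu\gamma T)E_n+TB\}.$$

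Apply (6) to each residue class modulo $T$. ∎

### D. LOWER BOUNDS

Define the *tone gain* of the system by

$$G=\max\Big|\sum_mw_o(m)\sin\omega(m-j)\Big|.\tag{9}$$

The maximum is over integers $1\le j<j+L\le M$ and frequencies $0<\omega<\pi$ with $\cos\omega L=-1$. Set $G=0$ if there are none. Clearly $G\le\|\mathbf w_o\|_1$.

The noise and the attractor compete through the ratio

$$\nu=\frac{\mu V^2}{4\rho}.$$

Limits as $\rho\to0$ are taken with $\nu,\mu,\beta,\varepsilon,\boldsymbol\Gamma$ and $\mathbf w_o$ fixed. The noise-free case is $\nu=0$.

**Theorem 3.**

(i) In Model II, $D^-\ge B_0$ for all $\rho$ and $V$.

(ii) In Model I, $\displaystyle\liminf_{\rho\to0}\frac{D^-}{2\rho}\ge\frac{2\nu}{2-\beta}+\|\mathbf w_o\|_1-\frac1\varepsilon$.

(iii) In Model II, $\displaystyle\liminf_{\rho\to0}\frac{D^-}{2\rho}\ge\nu+G-\frac2\varepsilon$.

In the constructions all nodes receive the same data $\mathbf u_i,d(i)$. The size of the large taps is described by

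$$b_i=(1-\mu\gamma)b_{i-1}+\frac{\rho\kappa}{b_{i-1}},\qquad\kappa>0,\quad b_0\ge\sqrt{2\rho\kappa},\quad\mu\gamma b_0^2\le\rho\kappa.\tag{10}$$

The map in (10) is increasing on $[b_0,\infty)$. Hence $b_i$ is nondecreasing and $\mu\gamma b_i^2\le\rho\kappa$. We have $b_i^2/i\to2\rho\kappa$ if $\gamma=0$, and $2\mu\gamma b_i^2\to2\rho\kappa$ if $\gamma>0$.

*Proof of (i).* We adapt the decaying-input example of [7]. Suppose $0<2\rho\kappa<B_0$, and take $b_0$ large. Start every node at $b_0\mathbf 1_1$ with an empty delay line, and set

$$v(i)=V,\qquad u(i)=\frac{V}{2w_{i-1}(1)}.$$

We show by induction that $w_i(1)\ge b_i$ and that the other taps stay in $[-2\rho,2\rho]$.

Under this hypothesis, the inputs are $O(1/b_0)$ and $e=V/2+O(1/b_0)$. With $t=w_{i-1}(1)$,

$$w_i(1)\ge(1-\mu\gamma)t+\frac{B_0/2-O(1/b_0)}t\ge b_i.$$

The leak and the attractor leave each other tap with magnitude at most $2\rho-\rho/(1+2\varepsilon\rho)$. The LMS term adds only $O(1/b_0)$, which closes the induction. Thus $D^-\ge2\rho\kappa$, and we let $2\rho\kappa\uparrow B_0$. ∎

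For (ii) and (iii), we make the network follow a wrong sparse solution that recedes to infinity. Such paths are related to the spurious local trajectories of [12]. Condition (d) below plays the role of a dual certificate in sparse recovery [13].

From here to the end of this subsection, $b_0=1/\eta$ and $b=b_{i-1}$. The $O$-constants are independent of $\eta,\rho,\gamma$ and $i$.

**Lemma 2.** Fix a set $J$ of $r\ge1$ taps and numbers $G_0>0$, $\nu_0\ge0$, $\kappa>0$. Suppose that $\Lambda=r/\varepsilon+r\kappa-\nu_0$ satisfies $|\Lambda|<G_0$. Let admissible data, vectors $\mathbf c_i$ and scalars $\hat e_i$ satisfy the following.

(a) $c_i(m)=b_i+O(1)$ for $m\in J$, and $c_i(m)=O(\sqrt\rho)$ for $m\notin J$.

(b) $d(i)-\mathbf u_i\mathbf c_{i-1}=\hat e_i+O(\rho)$.

(c) The vector $\boldsymbol\xi_i=\mathbf c_i-(1-\mu\gamma)\mathbf c_{i-1}-\mu\hat e_i\mathbf u_i^T$ has entries $\rho(\kappa-\nu_0/r)/b+O(\rho/b^2)$ on $J$, and $O(\rho/b)$ elsewhere.

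(d) For every $\mathbf z$ and every $m\in J$,

$$\big(G_0-O(1/b)\big)\frac{|z(m)|}b\le\sum_{n\notin J}|z(n)|+O\Big(|\mathbf u_i\mathbf z|+|\mathbf u_{i-1}\mathbf z|+\frac{\sqrt\rho\,\|\mathbf z\|}b\Big).$$

Put $Z_i=\sum_kp_k\|\mathbf w_{k,i}-\mathbf c_i\|^2$. For each sufficiently small $\eta$ there is $\rho_0>0$ such that, for $\rho\le\rho_0$ and all $\gamma$ allowed by (10),

$$Z_0\le\tfrac12\quad\Longrightarrow\quad Z_i\le\eta^2b_i^2\ \text{ for all }i.$$

*Proof.* Put $\mathbf z_{k,i}=\mathbf w_{k,i}-\mathbf c_i$ and $\tilde e_{k,i}=e_{k,i}-\hat e_i$. Let $P_i=X_i+\chi\sum_kp_k\tilde e_{k,i}^2$, with $P_0=1$. We prove $Z_i+P_i/2\le\eta^2b_i^2$ by induction. It holds at $i=0$.

Fix a node, and write $\mathbf z=\mathbf z_{k,i-1}$ and $\mathbf w=\mathbf w_{k,i-1}$. By the induction hypothesis, $\|\mathbf z\|=O(\eta b)$. From (2),

$$\boldsymbol\varphi_{k,i}-\mathbf c_i=\mathbf z+\mu\tilde e_{k,i}\mathbf u_i^T-\mathbf f,\qquad\mathbf f=\rho g[\mathbf w]+\boldsymbol\xi_i+\mu\gamma\mathbf z=O(\rho).\tag{11}$$

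By (b), $\tilde e_{k,i}=-\mathbf u_i\mathbf z+O(\rho)$. Define

$$\zeta=\frac{G_0}b\max_{m\in J}|z(m)|,\qquad y=\sum_{m\notin J}|z(m)|,\qquad\Delta=|\mathbf u_i\mathbf z|+|\mathbf u_{i-1}\mathbf z|+\sqrt\rho.$$

On $J$ we have $w(m)=b(1+O(\eta))$, so $g(w(m))=(1+O(\eta))/(\varepsilon b)$. By (c), these taps contribute at least $-\rho(|\Lambda|/G_0+O(\eta))\zeta$ to $\mathbf z^T(\rho g[\mathbf w]+\boldsymbol\xi_i)$.

Off $J$ we have $z(m)g(w(m))\ge\psi(|z(m)|)-2|c_{i-1}(m)|$. Also $y/b=\psi(y)(1+\varepsilon y)/b=O(\eta)\psi(y)$. These taps therefore contribute at least $\rho(1-O(\eta))\psi(y)-O(\rho^{3/2})$.

Condition (d) gives $(1-O(\eta))\zeta\le y+O(\Delta)$. Since $\zeta=O(\eta)$ and $\psi$ is increasing and 1-Lipschitz,

$$\psi(y)\ge(1-O(\eta))\zeta-O(\Delta).$$

As $|\Lambda|<G_0$, the total coefficient of $\zeta$ is positive for small $\eta$. Hence

$$\mathbf z^T\mathbf f\ge\mu\gamma\|\mathbf z\|^2-O(\rho\Delta).\tag{12}$$

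We next bound $\Delta$. First, $|\mathbf u_i\mathbf z|=O(\sqrt{P_i}+\rho)$. For $i\ge2$, (11) at time $i-1$ and $a_{k,k}>0$ give $\mathbf z_{k,i-1}-\mathbf z_{k,i-2}=O(\sqrt{P_{i-1}}+\rho)$. Hence $|\mathbf u_{i-1}\mathbf z|=O(\sqrt{P_{i-1}}+\rho)$. This also holds for $i=1$, because then $\mathbf z=O(1)$ and $P_0=1$.

Now (3), (4) and (12) yield

$$Z_i+P_i\le(1-2\mu\gamma)Z_{i-1}+O\big(\rho\sqrt{P_i}+\rho\sqrt{P_{i-1}}+\rho^{3/2}\big).$$

The last term is at most $P_i/2+P_{i-1}/4+O(\rho^{3/2})$. For small $\rho$ we have $\mu\gamma\le1/4$, and so

$$Z_i+P_i/2\le(1-2\mu\gamma)(Z_{i-1}+P_{i-1}/2)+O(\rho^{3/2}).$$

On the other hand, (10) gives $b_i^2\ge(1-2\mu\gamma)b^2+\rho\kappa$. The induction closes once the $O(\rho^{3/2})$ term is at most $\eta^2\rho\kappa$. ∎

Under Lemma 2, $\sqrt{E_i}\ge(\sqrt r-\eta)b_i-O(1)$. Thus $D^-\ge2\rho\kappa(\sqrt r-\eta)^2$. Suppose that (a)–(d) can be arranged for every $\kappa>0$. Letting $\eta\downarrow0$ and then $\Lambda\uparrow G_0$ gives

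$$\liminf_{\rho\to0}\frac{D^-}{2\rho}\ge\nu_0+G_0-\frac r\varepsilon.\tag{13}$$

This bound is trivial if its right side is not positive. It remains to construct the data. Fix $0<\vartheta<1$ and put $V'=\vartheta V=O(\sqrt\rho)$.

*Proof of Theorem 3(ii).* Choose $j$ with $w_o(j)=0$. Let $J=\{j\}$, $G_0=\|\mathbf w_o\|_1$ and $\mathbf s=\operatorname{sign}[\mathbf w_o]$. Put $\beta'=\vartheta\beta$, and define $A>0$ by $\mu A^2\|\mathbf s\|^2=\beta'$. The vector $\mathbf t(b)=A(\mathbf s+G_0\mathbf 1_j/b)$ is orthogonal to $b\mathbf 1_j-\mathbf w_o$. Take $\mathbf u_0=\mathbf 0$ and

$$\mathbf u_i^T=\mathbf t(b)+\frac{(-1)^iV'}{2b}\mathbf 1_j,\qquad\hat e_i=\frac{(-1)^iV'}{2-\beta'},\qquad\mathbf c_i=b_i\mathbf 1_j+\frac\mu2\hat e_i\mathbf t(b_i).$$

Define $v(i)=\hat e_i+\mathbf u_i(\mathbf c_{i-1}-\mathbf w_o)$. Then (a) and (b) hold. Substitution gives

$$v(i)=(-1)^iV'(1+O(\eta^2)),\qquad\mu\|\mathbf u_i\|^2=\beta'+O(\eta^2),$$

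so the data are admissible for small $\eta$. Since $\hat e_{i-1}=-\hat e_i$,

$$\boldsymbol\xi_i=\frac1b\Big(\rho\kappa-\frac{\mu V'^2}{2(2-\beta')}\Big)\mathbf 1_j+O(\rho/b^2).$$

This is (c) with $\nu_0=2\vartheta^2\nu/(2-\beta')$. Condition (d) follows from $G_0z(j)/b=\mathbf t(b)^T\mathbf z/A-\mathbf s^T\mathbf z$. Apply (13) and let $\vartheta\uparrow1$. ∎

*Proof of Theorem 3(iii).* If $G=0$, the claim follows from (i). Otherwise let $j,L,\omega_*$ attain (9), and let $\sigma$ be the sign of the sum there. Put $j'=j+L$, $J=\{j,j'\}$, $G_0=G$ and

$$\omega=\omega(b)=\omega_*-\frac{\sigma G}{Lb},\qquad\text{so that}\qquad\sin\omega L=\sigma\sin(G/b).$$

The vectors $s(m)=\sin\omega(m-j)$ and $s'(m)=\sin\omega(j'-m)$ span the plane of sinusoids of frequency $\omega$. Define the two-tap filter

$$\bar{\mathbf c}(b)=\frac{(\mathbf s'^T\mathbf w_o)\mathbf 1_j+(\mathbf s^T\mathbf w_o)\mathbf 1_{j'}}{\sin\omega L}.$$

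Then $\bar{\mathbf c}(b)-\mathbf w_o$ is orthogonal to that plane. At $\omega_*$ we have $\mathbf s'=\mathbf s$ and $\mathbf s^T\mathbf w_o=\sigma G$. So each of the two taps equals $b$ plus a function of $1/b$ that is analytic near zero.

Set $b_i=b_0$ for $i<0$, $\omega_i=\omega(b_i)$ and $\phi_i=\phi_{i-1}+\omega_i$. The input is a chirped tone with a small offset:

$$u(i)=A\cos\phi_i+\frac{V'}{4b_i}.\tag{14}$$

Let $\hat e_i=V'/2$ and $\mathbf c_i=\bar{\mathbf c}(b_i)+\mathbf h_i$, where

$$h_i(m)=\mu\hat e_iA\,q_{i-m+1},\qquad q_n=\frac{\sin(\phi_n+\omega_n/2)}{2\sin(\omega_n/2)}.$$

Condition (a) is immediate.

Over a bounded number of steps, $b_i$ changes by $O(\rho/b)$ and $\omega_i$ by $O(\rho/b^3)$. Hence

$$\mathbf u_i=\mathbf t+\frac{V'}{4b}\mathbf 1^T+O(\rho/b^3),\qquad\mathbf u_{i-1}=\mathbf t'+\frac{V'}{4b}\mathbf 1^T+O(\rho/b^3),\tag{15}$$

where $\mathbf t,\mathbf t'$ are consecutive regressors of an exact tone of amplitude $A$ and frequency $\omega(b)$. Define

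$$v(i)=\hat e_i+\mathbf t\mathbf h_{i-1}+\frac{V'}{4b}\mathbf 1^T(\mathbf c_{i-1}-\mathbf w_o).$$

Since $\mathbf t(\bar{\mathbf c}(b)-\mathbf w_o)=0$, (15) gives (b). Also $|v(i)|\le V'(1+CA^2+O(\eta))$, with $C$ independent of $A$. Fix $A>0$ with $\vartheta(1+CA^2)<1$ and $\mu MA^2<\beta$. The data are then admissible for small $\eta$.

For (c), note that $q_n-q_{n-1}=\cos\phi_n+O(\rho/b^3)$. The increment of $\mathbf h_i$ thus cancels the tone in $\mu\hat e_i\mathbf u_i^T$, which leaves

$$\boldsymbol\xi_i=\frac{\rho\kappa}b(\mathbf 1_j+\mathbf 1_{j'})-\frac{\mu V'^2}{8b}\mathbf 1+O(\rho/b^2).$$

This is (c) with $\nu_0=\vartheta^2\nu$.

For (d), the identity $s(j)=0$ gives

$$|z(j')|\sin(G/b)\le\sum_{m\notin J}|z(m)|+|\mathbf s^T\mathbf z|.$$

The same holds for $z(j)$ with $\mathbf s'$. Since $\sin\omega$ is bounded away from zero, $\mathbf s^T$ and $\mathbf s'^T$ are combinations of $\mathbf t,\mathbf t'$ with $O(1)$ coefficients. So (15) gives (d). Apply (13) with $r=2$ and let $\vartheta\uparrow1$. ∎

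### E. DRIFT THRESHOLDS

As $\rho\to0$, we have $H_0/(2\rho)\to2\nu/(2-\beta)$, while $B_0/(2\rho)=\nu-1/\varepsilon$. Theorems 1–3 therefore combine as follows.

**Theorem 4.** Under Assumptions 1–3, put

$$\Theta_1=\frac{2\nu}{2-\beta}+\|\mathbf w_o\|_1-\frac1\varepsilon,$$

$$\Theta_2^-=\max\Big\{\nu-\frac1\varepsilon,\ \nu+G-\frac2\varepsilon\Big\},\qquad\Theta_2^+=\max\Big\{\nu-\frac1\varepsilon,\ \Theta_1-\frac1\varepsilon\Big\}.$$

(i) In Model I, $D^\pm=2\rho[\Theta_1]_++o(\rho)$. For all sufficiently small $\rho$, the algorithm is drift-free if $\Theta_1<0$ and drifts if $\Theta_1>0$.

(ii) In Model II, $2\rho[\Theta_2^-]_+-o(\rho)\le D^\pm\le2\rho[\Theta_2^+]_++o(\rho)$. For all sufficiently small $\rho$, the algorithm is drift-free if $\Theta_2^+<0$ and drifts if $\Theta_2^->0$.

(iii) In Model II, for any $\rho$ and $V$ with $B_2=B_0$, we have exactly $D^\pm=[\mu V^2/2-2\rho/\varepsilon]_+$.

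Table II summarizes the noise-free case.

TABLE II. NOISE-FREE THRESHOLDS FOR SUFFICIENTLY SMALL $\rho$

| Algorithm and input | Drift-free if | Drifts if |
|---|---|---|
| LZA-DLMS, either model | always | never |
| LRZA-DLMS, Model I | $\varepsilon\lVert\mathbf w_o\rVert_1<1$ | $\varepsilon\lVert\mathbf w_o\rVert_1>1$ |
| LRZA-DLMS, Model II | $\varepsilon\lVert\mathbf w_o\rVert_1<2$ | $\varepsilon G>2$ |

The next result, proved in Appendix A, shows when the last row is sharp.

**Proposition 1.** If $M\ge4$ and $\mathbf w_o$ has one nonzero tap, then $G=\|\mathbf w_o\|_1$. More generally, let $K\ge2$ and $1\le Q<M$ be integers. Apart from a fraction at most

$$\frac{(K+1)(2K+1)^Q}{M-Q+1}$$

of the supports of size $Q$, every system with such a support has $G\ge(1-1/K)\|\mathbf w_o\|_1$.

**Remark 3.** Theorem 4(ii) leaves a gap when $G<\|\mathbf w_o\|_1$. In the two-tap branch it also leaves a factor $2/(2-\beta)$ in the noise term, which tends to one as $\beta\to0$. No boundedness claim is made exactly at a threshold. The Model II constructions start from nonzero weights, as after a change of the unknown system.

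## IV. EXAMPLES

### A. DRIFT FROM ZERO INITIAL WEIGHTS

In Model I, the zero initialization of [6] does not prevent drift, and an explicit condition is available.

**Proposition 2.** Let $V=\gamma=0$, and let $\mathbf w_o$ have $Q$ nonzero taps. If

$$\|\mathbf w_o\|_1>\frac1\varepsilon+\frac{(Q+1)\rho}\beta,\tag{16}$$

then some admissible Model I input makes the weights grow like $\sqrt i$ from $\mathbf w_{k,0}=\mathbf 0$.

*Proof.* At weight error $\mathbf x$, an LMS increment $\boldsymbol\delta\ne\mathbf 0$ can be produced whenever $\|\boldsymbol\delta\|^2\le-\beta\boldsymbol\delta^T\mathbf x$. Indeed, $\mathbf u^T=\boldsymbol\delta/\sqrt{-\mu\boldsymbol\delta^T\mathbf x}$ is admissible and gives $\mu e\mathbf u^T=\boldsymbol\delta$.

Let $\mathbf s=\operatorname{sign}[\mathbf w_o]$ and $w_o(j)=0$. We make all nodes follow

$$\mathbf w_i=\eta\mathbf s+\eta\sqrt{i-1}\,\mathbf 1_j,\qquad i\ge1.$$

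The first step, $\boldsymbol\delta=\eta\mathbf s$, is possible for small $\eta$. Later steps require $\boldsymbol\delta=\mathbf w_i-\mathbf w_{i-1}+\rho g[\mathbf w_{i-1}]$. Uniformly in $i$,

$$-\boldsymbol\delta^T\mathbf x\ge\rho(\|\mathbf w_o\|_1-1/\varepsilon)-O(\eta),\qquad\|\boldsymbol\delta\|^2\le(Q+1)\rho^2+O(\eta).$$

By (16), every step is possible when $\eta$ is small. ∎

For comparison, when $V=0$, Theorems 1 and 2 exclude drift if $\|\mathbf w_o\|_1+M\rho/(2-\beta)$ is below $1/\varepsilon$ or $2/\varepsilon$, respectively. Take $\beta=1$ and the values $M=64$, $\rho=0.0005$, $\varepsilon=1$ of [6, Fig. 3]. Without noise, the system with one unit tap is drift-free in Model II. The system with 16 unit taps satisfies (16), so it needs the leak in Model I.

### B. DATA ON WHICH ONLY THE ATTRACTOR CAUSES DIVERGENCE

**Proposition 3.** Let $V=\gamma=0$ and $\varepsilon G>2$, and let $\rho$ be sufficiently small. There is an admissible Model II input with two properties. Plain DLMS converges to $\mathbf w_o$ from all initial weights. Recursion (2) has $\liminf E_i/i>0$ from a nonempty open set of initial weights.

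*Proof.* Use (14) with $V'=0$ and $0<2\kappa<G-2/\varepsilon$. Add a pulse of height $\rho/b_n$ at each positive multiple $n$ of $M+2$. The regressors change by $O(\rho/b)$, so admissibility and (a)–(d) persist. Lemma 2 gives the second property.

For the first, consider the block of times $n,\dots,n+M+1$. The first $M$ regressors contain the pulse at positions $1,\dots,M$, and the last two contain no pulse. Apart from the pulse and an error $O(\rho/b_n^3)$, all are regressors of one exact tone. The last two can thus cancel the tone in the others with $O(1)$ coefficients. For large $b_0$ and every $\mathbf x$, it follows that

$$(\rho/b_n)\|\mathbf x\|\le C\max_{n\le i\le n+M+1}|\mathbf u_i\mathbf x|.\tag{17}$$

For plain DLMS, let $\Pi=E_{n-1}-E_{n+M+1}$. By (3) and (4) with $V=F=0$, all errors and weight increments in the block are $O(\sqrt\Pi)$. Hence $\mathbf u_i\mathbf x_{k,n-1}=O(\sqrt\Pi)$ throughout the block. By (17), $\Pi\ge C^{-1}(\rho/b_n)^2E_{n-1}$. Since $b_n^2$ grows linearly, $\sum_nb_n^{-2}$ diverges over the blocks. Therefore $E_i\to0$. ∎

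The validation system of [6], $\mathbf w_o=[0\ 0\ 1\ 0\ 0]^T$, illustrates the construction. At frequency $\omega$, it has the same response as $[0\ b\ 0\ b\ 0]^T$ with $b=1/(2\cos\omega)$. For $\varepsilon>2$ and small $\rho$, the leak-free filter can follow this wrong solution to infinity as $\omega$ slowly approaches $\pi/2$. For $\varepsilon<2$ and small $\rho$, no admissible noise-free delay-line input makes it diverge.

## V. CONCLUSIONS

For worst-case boundedness, the leak is redundant in LZA-DLMS but can be essential in LRZA-DLMS, whose attractor is itself a source of drift. Without noise and for small attracting factors, the threshold on $\varepsilon\|\mathbf w_o\|_1$ is 1 for unstructured regressors. It is 2 for a tapped delay line whenever $G=\|\mathbf w_o\|_1$. In these cases, one constant gives to first order both the leak-free growth rate and the worst deviation under a small leak. The exact delay-line threshold for the remaining systems, and noise-free delay-line drift from zero initial weights, are left open.

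## APPENDIX A

We prove Proposition 1. For a single tap at position $m$, take $L=2$, $\omega=\pi/2$ and $j\in\{1,2\}$ with $m-j$ odd.

For the second statement we use the Fejér-kernel proof of Kronecker's theorem, due to Bohr and Jessen [14]. Take $j=1$ and $L=M-1$. Let the nonzero taps be at positions $t_q+1$, with signs $\sigma_q$. Call the support *good* if no nonzero integer vector with all $|n_q|\le K$ satisfies $\sum_qn_qt_q\equiv0\pmod L$.

Fix such a vector and an index $q$ with $n_q\ne0$. Given the other positions, at most $K+1$ of the $M-Q+1$ available values of $t_q$ solve the congruence. A union bound gives the stated fraction of supports that are not good.

For a good support, put

$$W(\omega)=\prod_qF_K(\omega t_q-\sigma_q\pi/2),\qquad F_K(x)=\sum_{|n|<K}\Big(1-\frac{|n|}K\Big)\cos nx\ge0.$$

Average over $\omega=(2l-1)\pi/L$, $l=1,\dots,L$. For an integer $t$, the mean of $\cos(\omega t+\theta)$ vanishes unless $L$ divides $t$. On expanding the product, we find that $W$ has mean 1 and that $W\sigma_q\sin\omega t_q$ has mean $1-1/K$. Some frequency in the grid therefore satisfies

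$$\sum_qw_o(t_q+1)\sin\omega t_q\ge(1-1/K)\|\mathbf w_o\|_1>0.$$

This frequency is not $\pi$. Replacing it by $2\pi-\omega$ if necessary gives a frequency allowed in (9). ∎
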